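# Optimal enclosing accuracy under one-way sensing and bounded inputs: a staircase controller approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how accurately $n$ single-integrator followers can hold a spacing pattern around moving targets when each corrects its angular rate using only the included angle to its successor. Angle errors are bounded by $\epsilon$, rate disturbances by $d$, and corrections by $Vd$. For fixed $V$ with $2j-1<V<2j+1$, $j=1,2,\dots$, we prove that the least worst-case spacing error over all deterministic causal laws has order $\epsilon n^{1/j}$. The optimal exponent therefore jumps exactly when the input limit crosses an odd multiple of the disturbance bound. A continuous memoryless staircase law attains this order in finite time. We also determine the trade-off for large limits, on the scale of $\ln n$, and the sharp error order of the equal-gain fractional-power law.

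## I. Introduction

A ring of robots can guard a group of targets only while its gaps stay close to their prescribed sizes. Each robot usually watches one neighbor, so every error it makes is passed around the ring. How much accuracy must be lost as the ring grows?

For a single target, spacing laws based on cyclic pursuit and local information were developed in [2], [3]. Several targets are handled by estimating their center, as in [4] for static targets and [5] for moving ones. Zhang [1] introduced a continuous estimator and a fractional-power spacing law, and left the reduction of the remaining errors as future work. The error bound in [1] relies on exact angle measurements, unlimited inputs, and feedforward of the derivative of the estimate, which contains the targets' velocities. Without these, the propagation of errors has to be analyzed.

Error propagation is the subject of string stability. Limitations of linear feedback are proved in [6], [7], and uniform bounds using reference information are obtained in [8]. Farnam and Sarlette [9] exclude string stability for double integrators under identical sampled nonlinear controllers with relative measurements. These results do not identify the best error attainable by nonlinear laws with limited inputs.

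The closest work concerns gradient clock synchronization [10]–[13]. There each node senses *both* neighbors, and a large enough constant ratio of correction to drift gives the optimal order $\ln n$ for the local error. We borrow three ideas from that literature: indistinguishable executions on decreasing scales, quantized thresholds, and the potentials $\Gamma_s$ of Section V. We show that one-way sensing has a different, polynomial answer. To our knowledge, its exponents and thresholds have not been determined before.

For the model described in the abstract, the contributions are as follows.

1. The optimal error has order $\epsilon n^{1/j}$ for fixed $V\in(2j-1,2j+1)$ (Theorem 3). The lower bound covers nonlinear, dynamic, time-varying and heterogeneous laws. The upper bound uses a sum of $2j-1$ shifted, saturated fractional powers. Odd integer values of $V$ remain open.
2. For large $U$ and $V$, we find the logarithm of the ring size that can be held within error $U\epsilon$, up to absolute constants. The constant is sharp when the larger of $U/V$ and $V/U$ also tends to infinity (Theorem 4).
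3. The unsaturated fractional-power law with exponent $\alpha$ and common gain $k_\delta$ has error of order $\epsilon\ln^2n+(d\ln^2n/k_\delta)^{1/\alpha}$ (Theorem 5).

## II. Preliminaries

Fix $\alpha\in(0,1)$. Write $\operatorname{sig}^\alpha y=|y|^\alpha\operatorname{sgn}y$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$, and let $\operatorname{sat}$ be the projection onto $[-1,1]$. The notation $F_n\asymp G_n$ means that $F_n/G_n$ lies between positive constants for large $n$. We use the following standard facts.

**Lemma 1.** *The maximum of finitely many absolutely continuous functions is absolutely continuous, and almost everywhere its derivative equals that of every function attaining the maximum. If an absolutely continuous $W$ satisfies $\dot W\le-\gamma\le 0$ almost everywhere on $\{W>G\}$, then*
$$W(t)\le\max\{G,\;W(\tau)-\gamma(t-\tau)\},\qquad t\ge\tau .$$

## III. Problem formulation

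Let $\bar p(t)$ be the center of a group of targets in the plane. There are $n\ge3$ followers with dynamics $\dot p_i=u_i+\xi_i$, where $\xi_i$ is a disturbance. The desired pattern has radius $\rho_d$, angular velocity $\omega$, and included angles $a_i>0$ with $\sum_i a_i=2\pi$. The successor of follower $i$ is $i+1$, modulo $n$.

**Assumption 1.** Follower $i$ has an absolutely continuous estimate $r_i$ with $\|r_i-\bar p\|\le\epsilon_r$ and $\|\xi_i-\dot r_i\|\le\beta$. Also $p_i(0)\ne r_i(0)$.

Estimators for this purpose are given in [1], [5]. Let $(\rho_i,\theta_i)$ be polar coordinates of $p_i-r_i$, with $\theta_i$ continuous, and let $\varphi_i,\varphi_i^\perp$ be the radial and tangential unit vectors. We use the radial and angular decomposition of [1], without feedforward:
$$u_i=-k_z\operatorname{sig}^\alpha(\rho_i-\rho_d)\,\varphi_i+\rho_i(\omega+w_i)\,\varphi_i^\perp . \tag{1}$$
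Choose $k_z$ so that $z_*=(2\beta/k_z)^{1/\alpha}$ satisfies $\rho_*:=\rho_d-z_*>\epsilon_r$. While $|\rho_i-\rho_d|>z_*$, this error decreases at rate at least $\beta$. Thus $\rho_i$ stays positive, and after a finite time
$$|\rho_i-\rho_d|\le z_*,\qquad |\dot\theta_i-\omega-w_i|\le d:=\beta/\rho_* .$$

Put $x_i=\theta_i-\omega t-\sum_{l<i}a_l$ for $1\le i\le n$, and extend $x$ periodically to all integers. The included-angle error is $e_i=x_{i+1}-x_i$.

**Assumption 2.** Follower $i$ measures $e_i$ with error at most $\epsilon$. Its correction $w_i(t)$ is a deterministic function of its own measurement history $y_i|_{[0,t]}$ and is measurable in $t$.

Such a family of functions is a *spacing law*. It may have unlimited memory and may depend on $t,i,n,\epsilon,d$. It does not use an absolute phase reference. An *execution* consists of an absolutely continuous $x$, measurable signals $y_i$, and the resulting corrections, such that
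$$|\dot x_i-w_i|\le d\quad\text{a.e.},\qquad |y_i-e_i|\le\epsilon . \tag{2}$$
The *peak error* of a law is the supremum of $|e_i(t)|$ over all $i$, all $t$, and all executions with $x(0)=0$. All optimality statements refer to model (2). In the plane, arbitrary rate disturbances of size $\beta/\rho_d$ are produced by tangential $\xi_i$, even for static targets.

Unless stated otherwise, $\epsilon,d>0$, and we measure angles in units of $\epsilon$ and time in units of $\epsilon/d$. Hence $\epsilon=d=1$.

***Problem 1.*** Determine $U_n(V)$, the infimum of the peak error over all laws with $|w_i|\le V$. Design a continuous law that reaches this accuracy, up to a constant factor, in finite time from any initial state.

## IV. Limits of one-way sensing

Throughout this section, a law with $|w_i|\le V$ and peak error at most $U$ is fixed, where $U,V\ge1$.

### A. Sampled executions

Take $\eta\in(0,1/2]$ and set $\sigma=1-\eta$ and $h=\eta/(3(V+1))$. For integers $p,q$ with $p+q\ge0$, write
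$$X(p,q)=x_{-p}\big((p+q)h\big).$$
The points $(p,q)$ and $(p+n,q-n)$ describe the same follower at the same time. *Inputs* are arrays $P,D$ on $p+q\ge1$ with this periodicity and with $|P|\le\sigma$, $|D|\le h$.

Start from $x(0)=0$. During $[(p+q-1)h,(p+q)h)$, give follower $-p$ the rate disturbance $D(p,q)/h$ and the constant measurement
$$Y(p,q)=X(p-1,q)-X(p,q-1)+P(p,q)-D(p,q). \tag{3}$$
Then
$$X(p,q)=X(p,q-1)+c(p,q)+D(p,q), \tag{4}$$
where the integrated correction $c(p,q)$ depends only on $Y(p,q')$ for $q'\le q$, and $|c|\le Vh$.

These equations define the trajectory step by step. The measurement error is at most $\sigma+h+2(V+1)h\le1$, so every choice of inputs gives an execution. Denote backward differences by $\partial_p,\partial_q$. Since $X(p-1,q)-X(p,q-1)$ is an included-angle error,
$$|\partial_qX|\le(V+1)h,\qquad|\partial_pX|\le U+1 . \tag{5}$$

A *box* is an integer set $Q=(p_0,p_0+\ell]\times(q_0,q_0+m]$ with $p_0+q_0\ge0$ and $1\le\ell,m\le n$. Its *lower sides* are the parts of $[p_0,p_0+\ell]\times[q_0,q_0+m]$ where $p=p_0$ or $q=q_0$. Changes of inputs on a box are always extended periodically.

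**Lemma 2.** *(a) Changing the inputs on $Q$ does not change $X$ on the lower sides.*

*(b) Let $\phi$ vanish on the lower sides. Replace $(P,D)$ on $Q$ by $(P+\partial_p\phi,\,D+\partial_q\phi)$, and suppose the input bounds still hold. Then $X$ becomes $X+\phi$ on $Q$.*

*Proof.* By (3) and (4), $X(p,q)$ and $Y(p,q)$ depend only on inputs at points $(p',q')$ with $p'\le p$ and $q'\le q$. Since $\ell,m\le n$, no other periodic copy of $Q$ meets the quadrant $p\le p_0+\ell$, $q\le q_0+m$. Hence $X$ and $Y$ are unchanged on the part of this quadrant outside $Q$. This proves (a).

For (b), use induction on $p+q$. The change in (3) is
$$\phi(p-1,q)-\phi(p,q-1)+\partial_p\phi-\partial_q\phi=0 .$$
So $c(p,q)$ is unchanged, and (4) gives the claim. ∎

### B. Amplification across scales

Define
$$\Psi(\ell,m)=\sup\big|X(p_0,q_0+m)-X(p_0+\ell,q_0)\big| ,$$
where the supremum is over all inputs and all $p_0+q_0\ge0$. By (5),
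$$\Psi(\ell,m)\le(U+1)\ell+(V+1)hm . \tag{6}$$
Both points in the definition lie on the lower sides of a box. We can therefore choose the inputs inside that box again without losing the increment.

**Lemma 3.** *Let $1\le\ell,m\le n$ be multiples of $k$.*

*(a) If $\eta k\ge1+2hm/(\sigma\ell)$, then $k\Psi(\ell/k,m/k)\ge\Psi(\ell,m)+2(1-\eta)hm$.*

*(b) If $\eta k\ge1+2\sigma\ell/(hm)$, then $k\Psi(\ell/k,m/k)\ge\Psi(\ell,m)+2(1-\eta)\sigma\ell$.*

*Proof.* Fix inputs and a box. For $0\le r\le k$ put
$$Z_r=(p_0+\ell-r\ell/k,\;q_r),\qquad q_r=q_0+rm/k .$$
Suppose $\Delta=X(Z_k)-X(Z_0)\ge0$; otherwise reverse the signs of $D$ and $\phi_r$ below. Reset the inputs on the box to $P=0$, $D=-h$. By Lemma 2(a), the new increments $\Delta_r=X(Z_r)-X(Z_{r-1})$ still sum to $\Delta$.

For each $r\ge1$ separately, apply Lemma 2(b) to this execution with
$$\phi_r(p,q)=\min\{2h(q-q_{r-1})_+,\ \sigma(p-p_0)\}.$$
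This is allowed because $0\le\partial_p\phi_r\le\sigma$ and $0\le\partial_q\phi_r\le2h$. As $\phi_r(Z_{r-1})=0$, we obtain
$$\Psi(\ell/k,m/k)\ge\Delta_r+\tfrac1k\min\{2hm,\ \sigma\ell(k-r)\}.$$
The minimum equals $2hm$ for all but at most $1+2hm/(\sigma\ell)\le\eta k$ values of $r$, and it is always nonnegative. Summing over $r$ and taking the supremum proves (a).

Only Lemma 2 was used. That lemma is symmetric under exchanging $(p,P,\sigma,\ell)$ with $(q,D,h,m)$, which gives (b). ∎

The next lemma supplies the starting and ending values that locate the thresholds.

**Lemma 4.** *For $1\le m\le n$,*
$$\Psi(0,m)\ge2hm,\qquad \Psi(1,m)\le(V-1)hm+U+1 .$$

*Proof.* Let $\ell=\lfloor n/2\rfloor$. Take $P=0$ everywhere, $D=-h$ for $p\equiv1,\dots,\ell\pmod n$, and $D=h$ otherwise. Let $I_1,I_2$ be the increments of $X(\ell,\cdot)$ and $X(2\ell,\cdot)$ over $[q_0,q_0+m]$. By (5) the difference of these two sequences is bounded, so $\sup_{q_0\ge0}(I_1-I_2)\ge0$.

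Since $h\le1/12$, we have $2hm\le n/6\le\sigma\ell$. Put $\phi=\min\{2h(q-q_0),\sigma(p-p_0)\}$. Applying $\phi$ on the box with $p_0=0$ turns $I_1$ into $I_1+2hm$. Applying instead $-\phi$ on the box with $p_0=\ell$ turns $I_2$ into $I_2-2hm$. Thus $2\Psi(0,m)\ge I_1-I_2+4hm$, and the first bound follows.

For the second, reset $D=-h$ on a box of width one. This preserves $X(p_0,q_0+m)-X(p_0+1,q_0)$. Now $X(p_0+1,\cdot)$ increases by at most $(V-1)hm$ across the box, so (5) bounds the preserved quantity by $(V-1)hm+U+1$. Resetting $D=h$ bounds its negative. ∎

**Theorem 1.** *Let $U,V\ge1$, and suppose a law with $|w_i|\le V$ has peak error at most $U$.*

*(a) If $V<2j+1$ for an integer $j\ge1$, then $n\le CU^j$, where $C$ depends only on $V$ and $j$.*

*(b) Let $\mu=\min\{U,V\}$ and $M=\max\{U,V\}$. For each $\eta\in(0,1/2]$ there is $C_\eta$, depending only on $\eta$, such that*
$$n\le C_\eta M\Big(\frac{C_\eta M}{\mu}\Big)^{J},\qquad J=1+\frac{(1+\eta)(\mu+1)}{2(1-\eta)^2}.$$

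*Proof.* (a) Choose $\eta$ with $2j(1-\eta)>V-1+\eta$, and put
$$m_0=\Big\lceil\frac{U+1}{\eta h}\Big\rceil,\qquad k=\Big\lceil\frac{1+2hm_0/\sigma}{\eta}\Big\rceil .$$
Both are $O(U)$. Let $(\ell,m)=k^{j-1}(1,m_0)$ and suppose $m\le n$. By Lemma 4 and (5),
$$\Psi(\ell,m)\ge2hm-(U+1)\ell\ge(2-\eta)hm .$$
Each application of Lemma 3(a) divides both sides of the box by $k$ and raises the ratio $\Psi/(hm)$ by at least $2(1-\eta)$. After $j-1$ applications,
$$\Psi(1,m_0)\ge2j(1-\eta)hm_0 .$$
But Lemma 4 gives $\Psi(1,m_0)\le(V-1+\eta)hm_0$, a contradiction. Hence $n<k^{j-1}m_0=O(U^j)$.

(b) Consider boxes whose sides are multiples of $(1,m_0)$.

- If $V\le U$, take $m_0=\lceil3(U+1)/\eta^2\rceil$, the ratio $\Psi/(hm)$, and Lemma 3(a).
- If $U<V$, take $m_0=\lceil U\rceil$, the ratio $\Psi/(\sigma\ell)$, and Lemma 3(b).

In both cases (6) bounds the ratio by $(1+\eta)(\mu+1)/(1-\eta)$, and the lemma applies with some $k\le C_\eta M/\mu$. The ratio is nonnegative and gains $2(1-\eta)$ at each application, so $\lfloor J\rfloor$ applications are impossible. Therefore $n<m_0k^{\lfloor J\rfloor}$, and $m_0\le C_\eta M$. ∎

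## V. Controller design

Subsection A constructs the controller, and Subsection B compares its error with Theorem 1. Subsection C treats the pure fractional power.

### A. Finite-time staircase controller

First consider any memoryless law $w_i=f(y_i)$ with $f$ nondecreasing. Put
$$f_-(s)=f(s-\epsilon)-d,\qquad f_+(s)=f(s+\epsilon)+d .$$
Almost everywhere along an execution,
$$e_i\ge s\ \Rightarrow\ \dot x_i\ge f_-(s),\qquad e_i\le s\ \Rightarrow\ \dot x_i\le f_+(s). \tag{7}$$
For $s\ge0$ and a possibly empty integer interval $I=[i,l)$, define
$$g_s(I)=\sum_{r\in I}(e_r-s)=x_l-x_i-s(l-i),\qquad \Gamma_s=\max_Ig_s(I).$$
Then $0\le\Gamma_s\le\operatorname{osc}x$ and $e_i\le s+\Gamma_s$. Shortening an interval by $n$ does not decrease $g_s$. The maxima below therefore reduce to finite families, and Lemma 1 applies to them.

The next lemma shows that every sufficiently strong bend of $f$ contracts these potentials. It holds for all $\epsilon,d\ge0$.

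**Lemma 5.** *Let $0\le s_0<s_2$, $0<\vartheta<1$, and $s_1=\vartheta s_0+(1-\vartheta)s_2$. Suppose that, for some $\gamma>0$, either*
$$\vartheta f_-(s_0)+(1-\vartheta)f_-(s_2)-f_+(s_1)\ge\gamma \tag{8}$$
*or*
$$f_-(s_1)-\vartheta f_+(s_0)-(1-\vartheta)f_+(s_2)\ge\gamma . \tag{9}$$
*If $\Gamma_{s_0}\le G$ on $[\tau,T]$, then on this interval*
$$\Gamma_{s_2}(t)\le\max\{\vartheta G,\ \Gamma_{s_0}(\tau)-\gamma(t-\tau)\}.$$

*Proof.* Consider the Lyapunov function
$$W=\max\big[\vartheta g_{s_0}(I_0)+(1-\vartheta)g_{s_2}(I_2)\big].$$
The maximum is over pairs of intervals with a common right endpoint in case (8), and a common left endpoint in case (9). Since $g_{s_2}\le g_{s_0}$, we have $\Gamma_{s_2}\le W\le\Gamma_{s_0}$.

Suppose $W>\vartheta G$, and take a maximizing pair. Then $g_{s_2}(I_2)>0$, and maximality gives $g_{s_0}(I_0)\ge g_{s_0}(I_2)>0$. Both intervals are thus nonempty.

In case (8), write $I_0=[i_0,l)$ and $I_2=[i_2,l)$. Increasing any one of $i_0,i_2,l$ by one gives an allowed pair and cannot increase the value. Hence $e_{i_0}\ge s_0$, $e_{i_2}\ge s_2$ and $e_l\le s_1$. By (7),
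$$\dot W=\dot x_l-\vartheta\dot x_{i_0}-(1-\vartheta)\dot x_{i_2}\le-\gamma .$$

In case (9), write $I_0=[i,l_0)$ and $I_2=[i,l_2)$. The same argument gives $e_i\ge s_1$, $e_{l_0}\le s_0$ and $e_{l_2}\le s_2$, so
$$\dot W=\vartheta\dot x_{l_0}+(1-\vartheta)\dot x_{l_2}-\dot x_i\le-\gamma .$$
Lemma 1 completes the proof. ∎

This suggests fitting as many bends as possible into the input range. For an integer $L\ge1$ and parameters $0<\eta\le1$, $A\ge2+2\eta$, $B>2$, we propose
$$w_i=f(y_i),\qquad f(y)=\frac B2\sum_{|k|<L}\operatorname{sat}\operatorname{sig}^\alpha\Big(\frac{y-kA}{\eta}\Big). \tag{10}$$
The function $f$ is continuous, odd and nondecreasing, with $|f|\le(L-\frac12)B$. It equals $(k-\frac12)B$ on $[(k-1)A+\eta,\,kA-\eta]$. With $\lambda=1+\eta$, it follows that for $1\le k\le L$,
$$f_-\big((k-1)A+\lambda\big)=(k-\tfrac12)B-1,\qquad f_+(kA-\lambda)=(k-\tfrac12)B+1 . \tag{11}$$

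**Lemma 6.** *Under (10), every execution satisfies*
$$\operatorname{osc}x(t)\le R:=\frac{12nLB}{B-2}\qquad\text{for }t\ge T_0:=\frac{4\operatorname{osc}x(0)}{B-2}.$$

*Proof.* Put $\gamma_0=B/2-1$ and $\kappa=\gamma_0/(2LB)\le1/4$. Note that $|\dot x_i|\le LB$. Define
$$H(x)=\max_{i\le l}\,[x_i-\kappa x_l-2(l-i)].$$
The maximum is attained with $l-i<n$, and
$$\max x-\kappa\min x-2n\le H(x)\le\max x-\kappa\min x . \tag{12}$$
Pairs with $i=l$ give at most $(1-\kappa)\max x$. So if $\operatorname{osc}x>2n/\kappa$, every maximizing pair has $i<l$. Comparing it with $(i+1,l)$ gives $e_i\le-2$, and hence $\dot x_i\le-\gamma_0$. Thus $\dot H\le-\gamma_0+\kappa LB=-\gamma_0/2$.

Since $f$ is odd, $-x$ is also an execution. Let $W=H(x)+H(-x)$. By (12),
$$(1+\kappa)\operatorname{osc}x-4n\le W\le(1+\kappa)\operatorname{osc}x .$$
Therefore $\dot W\le-\gamma_0$ whenever $W>2n(1+\kappa)/\kappa$. Lemma 1 gives $\operatorname{osc}x\le2n/\kappa+4n\le3n/\kappa=R$ for $t\ge T_0$. ∎

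**Theorem 2.** *Consider (10). Suppose that $\vartheta\in(0,1/2]$ satisfies one of the following:*

*(i) $\vartheta A\ge2+2\eta$ and $\gamma:=(1-\vartheta)B-2>0$;*

*(ii) $(1-\vartheta)A\ge2+2\eta$ and $\gamma:=\vartheta B-2>0$.*

*Then every execution satisfies*
$$|e_i(t)|\le LA+\vartheta^{L-1}R \tag{13}$$
*for $t\ge T_0+2R/\gamma$, and for all $t\ge0$ if $x(0)=0$. If the disturbances and measurement errors vanish, then $e$ reaches zero in finite time from every initial state.*

*Proof.* For $k=1,\dots,L-1$, take
$$(s_0,s_2)=\begin{cases}\big((k-1)A+\lambda,\ kA+\lambda\big)&\text{in case (i)},\\ \big(kA-\lambda,\ (k+1)A-\lambda\big)&\text{in case (ii)}.\end{cases}$$
In case (i) we have $s_1\le kA-\lambda$, so (11) gives (8). In case (ii) we have $s_1\ge kA+\lambda$, so (11) gives (9).

By Lemma 6, all potentials are at most $R$ after $T_0$. Apply Lemma 5 successively. Step $k$ gives the bound $\vartheta^kR$ after a further time $\vartheta^{k-1}R/\gamma$. These times sum to at most $2R/\gamma$, and no waiting is needed if $x(0)=0$. The last threshold is at most $LA$, so $\Gamma_{LA}\le\vartheta^{L-1}R$. Applying this to $x$ and $-x$ proves (13).

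Without perturbations, $\dot e_i=f(e_{i+1})-f(e_i)$ and $\sum_i e_i=0$. The radially unbounded function $F=\sum_i\int_0^{e_i}f$ satisfies
$$\dot F=-\tfrac12\sum_i\big(f(e_{i+1})-f(e_i)\big)^2 .$$
This is negative for $e\ne0$, because then $e$ has entries of both signs. Hence $e\to0$. Near zero, $f$ is a multiple of $\operatorname{sig}^\alpha$. Homogeneity and compactness then give $\dot F\le-cF^{2\alpha/(1+\alpha)}$ for some $c>0$. The exponent is less than one, so $F$ vanishes in finite time. ∎

### B. Optimal bounded error

We can now answer Problem 1.

**Theorem 3.** *Let $j\ge1$ be an integer and fix $V$ with $2j-1<V<2j+1$. Then*
$$U_n(V)\asymp n^{1/j}.$$
*For large $n$, the law (10) with*
$$L=j,\qquad B=\frac{2V}{2j-1},\qquad A=n^{1/j},\qquad\eta=1$$
*attains this order. From any initial state, its error is $O(n^{1/j})$ after a time $O(n+\operatorname{osc}x(0))$. All constants depend only on $V$.*

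*Proof.* The lower bound is Theorem 1(a). The stated law has $|f|\le V$ and $B>2$. With $\vartheta=4/A$, condition (i) of Theorem 2 holds for large $n$, and $\gamma\to B-2$. Since $R=O(n)$, the right side of (13) is $O(A+nA^{1-j})=O(n^{1/j})$. ∎

Return to physical units and to the planar controller (1). The directions of $p_i-r_i$ and $p_i-\bar p$ differ by at most $\arcsin(\epsilon_r/\rho_*)$. After a finite time, the radius error about the true center is therefore at most $z_*+\epsilon_r$, and each true included-angle error is at most
$$C\epsilon n^{1/j}+2\arcsin(\epsilon_r/\rho_*).$$

The exponents survive two changes of the model.

**Corollary 1.** *Fix $\tau>0$. The order of $U_n(V)$ in Theorem 3 is unchanged, with constants also depending on $\tau$, in either of these settings.*

*(a) Follower $i$ also knows $y_{i+l}$ up to time $t-l\tau$, for every $l\ge1$.*

*(b) The correction acts through convolution with a probability measure on $[0,\infty)$ of mean at most $\tau$, such as a delay or a first-order lag initially at rest.*

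*Proof.* (a) Decrease $h$ so that $h\le\tau$. Then $c(p,q)$ depends only on $Y(p',q')$ with $p'\le p$ and $q'\le q$. Lemmas 2–4 and Theorem 1(a) keep their proofs. The upper bound does not need the extra information.

(b) The filtered correction is itself causal and bounded by $V$, so the lower bound applies. The time integrals of the filtered and unfiltered corrections differ by at most $\tau V$. Thus $x$ stays within $\tau V$ of an execution of (2) with $\epsilon=1+2\tau V$ and $d=1$. Use the controller designed for these values. ∎

We next allow the input limit to grow.

**Theorem 4.** *Let $\mu=\min\{U,V\}$, $M=\max\{U,V\}$ and $\Phi=\mu\ln(2M/\mu)$. There are absolute constants $\mu_0,c,C>0$ such that, for $\mu\ge\mu_0$,*
$$\ln n\le c\,\Phi\ \Rightarrow\ U_n(V)\le U,\qquad\quad \ln n\ge C\,\Phi\ \Rightarrow\ U_n(V)\ge U .$$
*Any constants $c<\frac12<C$ can be used once both $\mu$ and $M/\mu$ are sufficiently large.*

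*Proof.* For the second implication, take logarithms in Theorem 1(b) and use $\ln M=\ln\mu+\ln(M/\mu)$. The choice $\eta=1/2$ gives an absolute $C$. A small fixed $\eta$ gives any $C>1/2$ when $\mu$ and $M/\mu$ are large.

For the first implication, choose
$$(s,\eta,\vartheta)=\big(8,\,1,\,\mu/(2M)\big)$$
in the general case. In the sharp case, fix a small $\eta$ and choose $s=2+3\eta$ and $\vartheta=\mu/M$. Put
$$L=\lfloor\mu/s\rfloor-1,\qquad A=\frac U{L+1},\qquad B=\frac V{L+1}.$$
Then $\min\{A,B\}\ge s$ and $|f|\le V$. Condition (i) of Theorem 2 holds if $U\ge V$, and condition (ii) holds otherwise; in the sharp case this uses that $M/\mu$ is large.

The bound (13) is at most $U$ when $\vartheta^{L-1}R\le A$. Since $R\le12nLs/(s-2)$, it suffices that
$$\ln n\le(L-1)\ln(1/\vartheta)-\ln\frac{12L}{s-2}=\Big(\frac1s-o(1)\Big)\Phi .$$
Here $o(1)$ tends to zero as $\mu\to\infty$ in the general case, uniformly in $M$, and as $\mu,M/\mu\to\infty$ in the sharp case. ∎

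### C. Error of the fractional-power law

In this subsection we use physical units, with $\epsilon,d\ge0$ not both zero. For the balanced pattern at constant radius, the spacing law of [1] has the form
$$w_i=k_\delta\operatorname{sig}^\alpha y_i . \tag{14}$$
The squared logarithm below has a continuum precedent in the bounds of Khanin, Khmelev and Sobolevskii [14] for convex Hamilton–Jacobi equations with bounded forcing.

**Theorem 5.** *With constants depending only on $\alpha$, the peak error of (14) is*
$$\asymp E:=\epsilon\ln^2n+\big(d\ln^2n/k_\delta\big)^{1/\alpha}.$$

*Proof. Upper bound.* Let $f=k_\delta\operatorname{sig}^\alpha$, $L=\lceil\log_2n\rceil$ and $s_*=KE$ with $K\ge2$. Divide $[s_*,2s_*]$ into $L$ equal intervals. On each, the midpoint value of $f$ exceeds the average of its endpoint values by at least $c_\alpha f(s_*)/L^2$. Replacing $f$ by $f_\pm$ costs at most
$$2d+2\epsilon f'(s_*/2)\le C_\alpha(K^{-\alpha}+K^{-1})f(s_*)/L^2 .$$
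For large $K=K(\alpha)$, condition (9) thus holds on every interval with $\vartheta=1/2$.

Take an execution from zero, and let $S$ be the maximum of $\|e\|_\infty$ on $[0,T]$. Then $\operatorname{osc}x\le nS/2$ there. Applying Lemma 5 $L$ times, to $x$ and to $-x$, gives $S\le2s_*+2^{-L}nS/2$. Hence $S\le4s_*$ for every $T$.

*Lower bound.* We first build a trajectory for $f=\operatorname{sig}^\alpha$ out of nested traveling bumps. For integers $l\ge0$ put
$$b_l=l^{2/\alpha},\qquad\Delta_l=b_{l+1}-b_l,\qquad v_l=(2l+1)/\Delta_l .$$
Uniformly in $l$, and for $\zeta$ in any fixed bounded set,
$$f(b_l+\zeta\Delta_l)=l^2+(2l+1)\zeta+O(1). \tag{15}$$
For large $l$ this is Taylor's formula, since $\Delta_l/b_l\to0$ and $|f''(b_l)|\Delta_l^2=O(1)$. For the remaining $l$ all terms are bounded. The ratio $\Delta_{l+1}/\Delta_l$ is bounded, and taking $\zeta=1+\Delta_{l+1}/\Delta_l$ in (15) gives
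$$|v_{l+1}-v_l|\,\Delta_{l+1}=O(1). \tag{16}$$

Choose a smooth $\psi$ supported in $[-2,2]$ with $\psi(z)=z$ on $[-1,1]$. Choose a smooth $\chi$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,0]$. For an integer $L\ge1$ and a constant $\Lambda\ge2$, set $\ell_l=L\Lambda^{L-l}$ and $t_l=\Delta_l\ell_l$. For $0\le l<L$ and $t\le0$ define
$$\phi_l(z,t)=t_l\,\chi(t/t_l)\,\psi\big((z+v_lt)/\ell_l\big),$$
$$K_l=\{t\ge-t_l,\ |z+v_lt|\le\ell_l\},\qquad S_l=\{t\ge-2t_l,\ |z+v_lt|\le2\ell_l+1\}.$$
On $K_l$ we have $\phi_l=\Delta_lz+(2l+1)t$. By (16), a large $\Lambda=\Lambda(\alpha)$ ensures
$$2t_{l+1}\le t_l,\qquad 2\ell_{l+1}+2+2|v_{l+1}-v_l|\,t_{l+1}\le\ell_l .$$
Consequently $(z,t)\in S_{l+1}$ implies that both $(z,t)$ and $(z+1,t)$ lie in $K_l$.

Let $x_i(t)=\sum_l\phi_l(i,t)$. Outside $S_0$ we have $e_i=\dot x_i=0$. Otherwise, let $l$ be the largest index with $(i,t)\in S_l$. The later bumps contribute nothing to $e_i$ or $\dot x_i$, and the earlier ones sum to $b_lz+l^2t$. With the bounded number $\zeta=(\phi_l(i+1,t)-\phi_l(i,t))/\Delta_l$, we get
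$$e_i=b_l+\zeta\Delta_l,\qquad\dot x_i=l^2+(2l+1)\zeta+O\big(1+(2l+1)/\ell_l\big).$$
As $\ell_l\ge L$, (15) yields
$$|\dot x_i-f(e_i)|\le C,\qquad x(-2t_0)=0,\qquad e_0(0)=L^{2/\alpha}. \tag{17}$$
Both $\dot x_i$ and $f(e_i)$ are $O(L^2)$. On this range $f^{-1}$ has Lipschitz constant $O(L^{2/\alpha-2})$, so also
$$|f^{-1}(\dot x_i)-e_i|\le CL^{2/\alpha-2}. \tag{18}$$

Take the largest $L$ with $4\ell_0+3\le n$, so that $L\asymp\ln n$. The translates of $S_0$ by multiples of $n$ in $z$ are disjoint. Summing the corresponding translates of $x$ gives a trajectory on the ring that satisfies (17) and (18).

Finally, shift time to start at zero and rescale to $\nu\,x(k_\delta\nu^{\alpha-1}t)$. There are two choices of $\nu$.

- If $Ck_\delta\nu^\alpha=d$, then (17) gives an execution of (14) with exact measurements. Its error reaches $(dL^2/(Ck_\delta))^{1/\alpha}$.
- If $C\nu L^{2/\alpha-2}=\epsilon$, then (18) gives an execution without rate disturbances. Its error reaches $\epsilon L^2/C$.

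The larger of these has order $E$. ∎

## VI. Comparison of spacing laws

For reference, consider the linear law $w_i=ky_i$ with $k>0$. Apply the measurement error $\epsilon\cos\varpi_i$ and the rate disturbance $d\cos\varpi_i$, where $\varpi_i=2\pi i/n+kt\sin(2\pi/n)$. This drives the first Fourier mode at resonance, and the steady error has amplitude $(\epsilon+d/k)/\sin(\pi/n)$.

The table collects the proved rates in normalized units.

| Spacing law | Input limit | Peak error |
|---|---|---|
| Linear, any positive gain | none | at least $n/\pi$ |
| Fractional power (14), fixed gain | none | $\asymp(\ln n)^{2/\alpha}$ |
| Optimal | fixed $V\in(1,3)$ | $\asymp n$ |
| Optimal | fixed $V\in(3,5)$ | $\asymp n^{1/2}$ |
| Optimal | fixed $V\in(5,7)$ | $\asymp n^{1/3}$ |
| Optimal | $V=\ln n$ | $\asymp\ln n$ |

By Theorem 4, error $O(\ln n)$ requires an input limit of order at least $\ln n$ under one-way sensing. With two-way sensing a constant limit suffices [11], [12].

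Theorem 3 also determines how large a team can be. Suppose each included angle of the balanced pattern must stay within a fixed fraction of $2\pi/n$. For fixed $V\in(2j-1,2j+1)$, the largest feasible number of followers has order $\epsilon^{-j/(j+1)}$ as $\epsilon\to0$.

## VII. Conclusion

Under one-way sensing with bounded errors, the optimal spacing error of an enclosing ring has order $\epsilon n^{1/j}$ whenever the ratio of input limit to disturbance bound is fixed in $(2j-1,2j+1)$. A continuous staircase of fractional powers attains this order and keeps exact finite-time convergence when the perturbations vanish. The results describe large rings, and their constants have not been optimized for small teams. The growth rate at odd integer ratios, and the sharp constant in Theorem 4 for comparable $U$ and $V$, remain open.
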